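# Near-optimal quantum query bounds for Boosting and linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting solves a zero-sum game with $n$ rows (examples) and $m$ columns (hypotheses) by collecting a few columns. Hadamard matrices show that order $t=\min\{n,m,1/\epsilon^2\}$ columns can be necessary for accuracy $\epsilon$. A quantum algorithm needs order $\sqrt{mt}$ column queries to find that many columns even when they are marked. We prove that $\sqrt{mt}$ column queries suffice for every game with entries in $[-1,1]$, up to a factor polylogarithmic in $nm/\epsilon$. Consequently a linear program with $n$ variables, $m\ge n$ constraints and bounded coefficients and solutions can be solved to high precision with $\tilde O(\sqrt{mn})$ constraint queries, or $\tilde O(\sqrt m\,n^{3/2})$ entry queries. This improves the previous bounds by a factor $\sqrt n$ and meets the known lower bounds up to logarithmic factors. All our bounds count queries, not gates.

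## 1. Boosting as a search for columns

A boosting algorithm builds a small sub-matrix of a large game matrix $\mathbf U\in[-1,1]^{n\times m}$ (Freund and Schapire, 1997). It keeps a distribution $\mathbf d$ on the rows and repeatedly asks for a column $\mathbf u_j$ with a large *edge* $\mathbf d^\top\mathbf u_j$. It ends with a convex combination $\mathbf w$ of the columns it received. With $\mathcal S^n$ denoting the probability simplex, the value of the game is

$$\mathrm{val}(\mathbf U)=\min_{\mathbf d\in\mathcal S^n}\max_j\ \mathbf d^\top\mathbf u_j=\max_{\mathbf w\in\mathcal S^m}\min_r\ [\mathbf U\mathbf w]_r .$$

We call $(\mathbf d,\mathbf w)$ an *$\epsilon$-solution* if $\max_j\mathbf d^\top\mathbf u_j-\min_r[\mathbf U\mathbf w]_r\le\epsilon$. The columns used by $\mathbf w$ then form a sub-matrix whose value is within $\epsilon$ of $\mathrm{val}(\mathbf U)$.

Nie et al. (2013) asked which game matrices are hardest for all boosting algorithms. Their Hadamard construction forces $\mathbf w$ to use order

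$$t=\min\{n,\ m,\ 1/\epsilon^2\}$$

columns. This is tight up to a logarithm, which Grønlund et al. (2019) determined. Here we study the cost of *finding* the columns.

A *column query* maps $|j\rangle|y\rangle$ to $|j\rangle|y\oplus\mathbf u_j\rangle$, with the entries written in binary. Thus it evaluates one hypothesis on the sample. Operations between queries are free, and an algorithm must succeed with probability $2/3$. Classically, $\Theta(m)$ column queries are needed. A quantum algorithm can find $t$ marked columns with $O(\sqrt{mt})$ queries, so $\sqrt{mt}$ is the natural target. But the useful columns are not marked: whether a column is useful depends on the columns found before it.

Earlier algorithms miss this target by polynomial factors.¹ One Grover search per boosting iteration gives $\tilde O(\sqrt m/\epsilon^2)$ column queries. The Gibbs samplers of Bouland et al. (2023) and Gao et al. (2023), which improve on van Apeldoorn and Gilyén (2019), make $\tilde O(\sqrt{n+m}/\epsilon^{2.5})$ queries to single entries. One factor $1/\epsilon$ there pays for evaluating edges, and discounting it still leaves the exponent $1.5$. A recent lower bound for entry queries is $\Omega(\sqrt{m\min\{n,1/\epsilon\}})$ for $m\ge n$ (Senge, 2026; see also arXiv:2612.39580).

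For very small $\epsilon$ the problem is linear programming, with columns as constraints. Apers and Gribling (2023) gave a quantum interior point method for this setting, and Objois and Vladu (2025) gave a quantum version of the algorithm of Clarkson (1995). The best query bound we know of is $\tilde O(n\sqrt m)$, from a cutting plane method with one Grover search per cut. Apers and Gribling proved a lower bound of $\Omega(\sqrt{mn})$ and left the gap open.

We show that the target can be reached at every accuracy. Throughout, $n,m\ge2$, $0<\epsilon\le\frac12$ and $L=\ln(nm/\epsilon)$.

**Theorem 1** *There is a quantum algorithm that finds an $\epsilon$-solution of any $\mathbf U\in[-1,1]^{n\times m}$ with probability at least $2/3$, using*

$$O\Big(\min\Big\{m,\ \ \sqrt{mn}\;L^4,\ \ \frac{\sqrt m}{\epsilon}\,L^5\Big\}\Big)$$

*column queries.*

Section 2 gives the matching lower bound $\Omega(\sqrt{mt})$. So for this measure of cost the Hadamard games are the hardest ones, up to powers of $L$. The bound $m$ in Theorem 1 is trivial. Sections 3 to 5 prove the other two bounds, and Section 6 treats linear programs.

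¹ The notation $\tilde O$ hides factors polynomial in $\ln(nm/\epsilon)$, and for linear programs also in the logarithm of the bound on the solutions.

## 2. Lower bound with Hadamard matrices

We start with the easy direction. It combines the norm calculation of Nie et al. (2013) with the adversary method of Ambainis (2002).

**Theorem 2** *For $n,m\ge4$ and $\epsilon\le1/100$, finding an $\epsilon$-solution requires $\Omega\big(\sqrt{m\min\{n,m,1/\epsilon^2\}}\big)$ quantum column queries, even for $\pm1$ matrices.*

**Proof** In this proof let $t$ be the largest power of two not exceeding $\min\{n/2,\,m/2,\,1/(100\epsilon^2)\}$. Let $\mathbf H$ be the $t\times t$ Sylvester Hadamard matrix, and obtain $\hat{\mathbf H}$ by deleting its row of ones. Form $t$ blocks of $b=\lfloor m/t\rfloor\ge2$ columns. Position $x_i$ of block $i$ holds column $i$ of $\begin{bmatrix}\hat{\mathbf H}\\-\hat{\mathbf H}\end{bmatrix}$. Every other column of $\mathbf U$ is $-\mathbf 1$. Repeat rows to obtain $n$ of them. The game has value $0$.

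Suppose an $\epsilon$-solution puts weights $\mathbf y\in\mathbb R^t$ on the Hadamard columns and total weight $\mu$ elsewhere. Then $\|\hat{\mathbf H}\mathbf y\|_\infty+\mu\le\epsilon$, and so

$$\|\mathbf y-\mathbf 1/t\|_2\le\|\mathbf H(\mathbf y-\mathbf 1/t)\|_\infty=\max\{\mu,\|\hat{\mathbf H}\mathbf y\|_\infty\}\le\epsilon .$$

At most $4t^2\epsilon^2\le0.04t$ blocks have $y_i\le\frac1{2t}$. At most $2t\mu\le0.02t$ blocks have weight $\frac1{2t}$ or more on their other columns. Guessing the heaviest column of each block therefore recovers $94\%$ of the $x_i$.

Choose $x$ and $i$ uniformly, and obtain $x'$ by moving $x_i$ to a uniformly random different position. Defer all measurements to the end. Let $\psi_x$ be the state on input $x$, and let $q_x(j)$ be its squared amplitude on query index $j$. A query changes $\langle\psi_x,\psi_{x'}\rangle$ by at most $2\sum_j\sqrt{q_x(j)q_{x'}(j)}$, summed over the two columns in which the inputs differ. We have $\mathbb E\,q_x(i,x_i)\le\frac1t$ and $\mathbb E\,q_x(i,x'_i)\le\frac1{t(b-1)}$. By symmetry and Cauchy–Schwarz, a query changes $\mathbb E|\langle\psi_x,\psi_{x'}\rangle|$ by at most $4/(t\sqrt{b-1})$.

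This expectation starts at $1$. At the end, the guess for block $i$ equals $x_i$ with average probability at least $0.62$ on input $x$, and at most $0.38$ on input $x'$. The average trace distance is thus at least $0.24$, so the expectation is at most $\sqrt{1-0.24^2}$. Hence $\Omega(t\sqrt{b-1})=\Omega(\sqrt{mt})$ queries are needed. ■

## 3. Upper bounds with random offsets

We use two quantum subroutines, each with failure probability at most $\zeta$.

* The minimum of a known function of $(j,\mathbf u_j)$ can be found with $O(\sqrt m\log(1/\zeta))$ queries (Dürr and Høyer, 1996).
* If an unknown number $X$ of columns satisfy a known predicate of $(j,\mathbf u_j)$, then all of them can be found and read with $O(\sqrt{mX}+\sqrt m\log(m/\zeta))$ expected queries.

The second follows by repeating the search of Boyer et al. (1998), which finds one of $i$ remaining items with $O(\sqrt{m/i})$ expected queries. We stop after $O(\log(m/\zeta))$ consecutive unsuccessful runs of length $O(\sqrt m)$.

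Everything else is classical. We must collect the columns in batches whose sizes satisfy $\sum_k\sqrt{X_k+1}=\tilde O(\sqrt t)$. Having few batches is not enough, since $\sqrt t$ batches of size $\sqrt t$ give $t^{3/4}$. We will follow a path of convex programs for about $\sqrt t$ steps, and arrange that a batch of size $4^\nu$ is needed only once every $2^\nu$ steps.

This schedule is borrowed from lazy updates in interior point methods (Cohen et al., 2019; Lee and Vempala, 2021). To make it apply to columns that have not been seen, we relax each constraint by a random offset. Exponentially distributed offsets were used by Kelner and Spielman (2006) to bound the length of a simplex path. Our way of counting, which varies one constraint at a time, is related to the sampling lemma of Gärtner and Welzl (2001).

A *path* is a sequence of programs $P_0,\dots,P_N$, with $N=2^p$, of the form

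$$P_k:\qquad\min_{z\in Z}F_k(z)\quad\text{subject to}\quad\phi(\mathbf u_j,z)+\theta_j\ge0\quad(j=1,\dots,m).$$

The numbers $\theta_j\in[0,2]$ are the *offsets*. The objects $Z$, $F_k$ and $\phi$ do not depend on $\mathbf U$ or on the offsets. We require that $Z$, $F_k$ and the set defined by each constraint are convex, and that $\phi$ is continuous in $z$ with values in $[-\infty,\infty)$. We also require a unique solution whenever a nonempty subset of the $m$ constraints is imposed.

The *slack* $s_j(k)$ is the left side of constraint $j$ at the solution of $P_k$. Column $j$ is *tight* at $k$ if $s_j(k)=0$. By convexity, deleting constraints that are not tight leaves the solution unchanged.

Fix $\delta>0$. Column $j$ is *firm* at $k$ if it is tight and stays tight when $\theta_j$ alone is raised by $\delta$. The path is *regular* if the following hold for all $\boldsymbol\theta\in[0,1]^m$, with an absolute constant $C$.

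* **(R1)** There is a known function $\pi$ such that the numbers $\pi_j=\pi(\mathbf u_j)+\theta_j$ satisfy $|s_j(0)-(\pi_j-\min_i\pi_i)|\le\delta$ for all $j$.
* **(R2)** $|s_j(k)-s_j(k-1)|\le2\delta$ for all $j$ and $k\ge1$.
* **(R3)** For $k<k'$, at most $C(k'-k)^2$ columns have $s_j(k)\ge\delta$ and are firm at $k'$.

**Lemma 3** *Suppose the path is regular and $(2p+5)\,\delta\ln(m+1)\le1$. There is a quantum algorithm that draws offsets in $[0,1]^m$ and, with probability at least $2/3$, finds the solution of $P_N$ and a set of $O(N^2)$ columns containing all the tight ones. It makes $O(\sqrt m\,N\log(mN))$ column queries.*

**Proof** Let $q=\ln(m+1)$. Draw the offsets independently with density $qe^{q\theta}/m$ on $[0,1]$. For $0\le a\le1/q$ we have $\Pr(\theta_j<a)\le2/m$, and the density changes by a factor of at most $e$ over a distance $a$. So for every interval $I$,

$$\Pr(\theta_j\in I)\le e\,\Pr(\theta_j\in I-a)+2/m.\tag{1}$$

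For $k\ge1$ let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put $\nu(0)=p+1$. Define the thresholds $g_\nu=2\delta(\nu+1)$. The algorithm keeps a set $W$ of columns.

> **Step $0$.** Find $\min_i\pi_i$. Let $W$ consist of all $j$ with $\pi_j\le\min_i\pi_i+g_{p+1}+\delta$.
>
> **Step $k=1,\dots,N$.** Solve $P_k$ with only the constraints in $W$. Find all columns outside $W$ whose slack at this solution is at most $g_{\nu(k)}$, and add them to $W$.

Assume for now that all searches succeed.

*Correctness.* We claim that after step $k$,

$$W\supseteq\{j:\ s_j(k)\le g_{\nu(k)}\}.\tag{2}$$

For $k=0$ this follows from (R1). If it holds for $k-1$, then every $j\notin W$ has $s_j(k-1)>2\delta$, and so $s_j(k)>0$ by (R2). Hence step $k$ computes the solution of the full program $P_k$, and (2) follows.

*Batch sizes.* Let $X_k$ be the number of columns added in step $k$. We show that

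$$\mathbb E X_k=O(4^{\nu(k)})\quad(k\ge1),\qquad\mathbb EX_0=O(1).\tag{3}$$

Fix $j$ and all offsets other than $\theta_j$. Let $z$ solve $P_k$ without constraint $j$, and put $\beta_k=-\phi(\mathbf u_j,z)\in(-\infty,\infty]$. If $\theta_j\ge\beta_k$, then $z$ solves $P_k$. Otherwise $z$ is infeasible for $P_k$, so $j$ must be tight. In both cases

$$s_j(k)=\max\{0,\ \theta_j-\beta_k\},$$

where $\beta_k$ does not depend on $\theta_j$.

Let $k'\ge1$, $\nu=\nu(k')$ and $k=k'-2^\nu$. Then $\nu(k)\ge\nu+1$. If $j$ is added in step $k'$, then $s_j(k')\le g_\nu$, while $s_j(k)>g_\nu+2\delta$ by (2). That is,

$$\beta_k+g_\nu+2\delta<\theta_j\le\beta_{k'}+g_\nu .$$

Shifting this interval down by $a=g_\nu+\delta\le1/q$ gives

$$\beta_k+\delta<\theta_j\le\beta_{k'}-\delta .$$

For offsets in the shifted interval, $s_j(k)\ge\delta$ and $j$ is firm at $k'$. Now apply (1), average over the other offsets and sum over $j$. By (R3) we get $\mathbb EX_{k'}\le eC4^\nu+2$.

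For step $0$, apply (1) with $a=g_{p+1}+\delta\le1/q$ to the event $\pi_j\le\min_{i\ne j}\pi_i+a$. The shifted event says that $\pi_j$ is the minimum, which almost surely holds for exactly one $j$. So $\mathbb EX_0\le e+2$, and (3) is proved.

*Cost.* Run each of the $N+2$ subroutines with $\zeta=1/(10(N+2))$. We have $\sum_{k=1}^N2^{\nu(k)}=N(p/2+1)$ and $\sum_{k=1}^N4^{\nu(k)}\le2N^2$. Count queries and columns only up to and including the first failed subroutine, if there is one. By (3) and Jensen's inequality, the expected number of queries is $O(\sqrt m\,N\log(mN))$ and the expected size of $W$ is $O(N^2)$. Abort if either count exceeds ten times its bound. The total failure probability is at most $3/10$. ■

From now on $\delta=c_0/L^2$. Both of our paths have $p=O(L+\ln(1/c_0))$, so the condition of Lemma 3 holds for a small absolute constant $c_0$. The cost is then $O(\sqrt m\,NL)$. The algorithm holds all tight columns, so it can also compute Lagrange multipliers for $P_N$.

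We will verify regularity by comparing two solutions, one primed and one unprimed. Each comes with nonnegative multipliers, $\omega_j$ and $\omega'_j$, supported on its tight constraints. Write $\phi_j,\phi'_j$ for the values of $\phi$ at the two solutions, and put

$$G=\sum_j(\omega_j-\omega'_j)(\phi'_j-\phi_j).$$

A constraint with the same offset in both programs contributes $\omega_js'_j+\omega'_js_j\ge0$. Two cases will occur.

* **(A)** The programs are $P_k$ and $P_{k'}$ with the same offsets. Then $G\ge\sum_j\omega'_js_j\ge0$.
* **(B)** Column $j$ is firm in the primed program, and the unprimed program is obtained from it by raising $\theta_j$ by $\delta$. Then $\phi'_j-\phi_j=\delta$ and $G\ge-\delta\omega'_j$.

Case (B) will show that every firm column has a large multiplier. Case (A) will then bound the number of such columns.

## 4. A path with relative entropy

Our first path consists of the programs of Entropy Regularized LPBoost (Warmuth et al., 2008), with offsets added and a slowly decreasing amount of regularization. Let $\gamma=\epsilon/2$. Over $z=(\mathbf d,v)\in\mathcal S^n\times\mathbb R$, the program $P_k$ is

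$$\min\ v+\frac1{\eta_k}\sum_rd_r\ln(nd_r)\quad\text{subject to}\quad\mathbf d^\top\mathbf u_j\le v+\gamma\theta_j\quad(j=1,\dots,m).$$

Thus $\phi(\mathbf u,z)=(v-\mathbf d^\top\mathbf u)/\gamma$. Put

$$\Lambda=\ln(en),\qquad\sigma=\frac{\gamma\delta}{2\Lambda},\qquad\eta_k=\frac\Lambda\gamma\,e^{-(N-k)\sigma},$$

where $N$ is the least power of two for which $\eta_0\le\gamma\delta/2$. Then $N=O(L^4/\epsilon)$.

**Lemma 4** *This path is regular. For offsets in $[0,1]^m$, the solution of $P_N$ and its multipliers give an $\epsilon$-solution.*

**Proof** At a solution, $v=\max_j(\mathbf d^\top\mathbf u_j-\gamma\theta_j)$, and $\mathbf d$ is unique by strict convexity. The multipliers form a distribution $\mathbf w$ on the tight columns, and $d_r\propto\exp(-\eta[\mathbf U\mathbf w]_r)$. For $P_N$ this gives

$$\max_j\mathbf d^\top\mathbf u_j-\gamma\ \le\ v\ \le\ \mathbf d^\top\mathbf U\mathbf w\ \le\ \min_r[\mathbf U\mathbf w]_r+\frac{\ln n}{\eta_N},$$

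so $(\mathbf d,\mathbf w)$ is an $\epsilon$-solution.

*Comparing two solutions.* Take parameters $\eta$ and $\eta'=(1+h)\eta$ with $h\ge0$, and arbitrary offsets. Let $J=(\mathbf d'-\mathbf d)^\top(\ln\mathbf d'-\ln\mathbf d)$. Pinsker's inequality gives $J\ge\|\mathbf d'-\mathbf d\|_1^2$. Using $\mathbf w,\mathbf w'$ as the multipliers in $G$, we have

$$\eta'\gamma G=\eta'(\mathbf d'-\mathbf d)^\top\mathbf U(\mathbf w'-\mathbf w)=-J+h\sum_r(d_r-d'_r)\ln\frac1{d_r}.$$

If $d_r>d'_r$, then $(d_r-d'_r)^2/d_r\le(d_r-d'_r)\ln(d_r/d'_r)$. Also $\sum_rd_r\ln^2(e/d_r)\le\Lambda^2$, because $\ln^2$ is concave on $[e,\infty)$. Drop the negative terms from the last sum in the display and apply Cauchy–Schwarz. This gives

$$J+\eta'\gamma G\le h\Lambda\sqrt J.\tag{4}$$

*(R1).* At the solution of $P_0$,

$$\|\mathbf d-\mathbf 1/n\|_1^2\le(\mathbf d-\mathbf 1/n)^\top\ln\mathbf d\le\eta_0\|\mathbf d-\mathbf 1/n\|_1.$$

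So every edge is within $\eta_0\le\gamma\delta/2$ of the edge under the uniform distribution. Take $\pi(\mathbf u)=-\mathbf 1^\top\mathbf u/(n\gamma)$.

*(R2).* For consecutive programs, $h\le2\sigma$. In case (A), inequality (4) gives $\|\mathbf d'-\mathbf d\|_1\le h\Lambda\le\gamma\delta$. Each edge, and hence also $v$, changes by at most $\gamma\delta$. So each slack changes by at most $2\delta$.

*(R3).* Let $j$ be firm at $k'$ and consider case (B). Here $h=0$, so (4) gives $J\le\eta'\gamma\delta w'_j$. If $w'_j<1$, then another column $i$ is tight in the primed program, and $\phi'_i\le\phi_i$. Therefore

$$\delta\le(\phi'_j-\phi_j)-(\phi'_i-\phi_i)=\frac{(\mathbf d'-\mathbf d)^\top(\mathbf u_i-\mathbf u_j)}\gamma\le\frac{2\sqrt J}\gamma .$$

So with at most one exception, every firm column has $w'_j\ge\gamma\delta/(4\eta')\ge\sigma^2$.

Let $X$ be the number of columns in (R3). If $(k'-k)\sigma>1$, then $X\le1+\sigma^{-2}\le1+(k'-k)^2$. Otherwise consider case (A), where now $h\le2(k'-k)\sigma$. By (4),

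$$(X-1)\frac{\gamma^2\delta^2}4\le\eta'\gamma G\le\frac{h^2\Lambda^2}4\le(k'-k)^2\,\frac{\gamma^2\delta^2}4 .\qquad■$$

Lemmas 3 and 4 give the bound $O(\sqrt m\,L^5/\epsilon)$ of Theorem 1.

## 5. A path with inscribed ellipsoids

For a logarithmic dependence on $1/\epsilon$, the unit in which slacks are measured must shrink along the path. We measure them against an ellipsoid that is optimized together with the point. Inscribed ellipsoids were used for convex optimization by Tarasov et al. (1988), and the $\tilde O(\sqrt n)$-step barrier of Lee and Sidford (2019) can be viewed as a smoothing of the largest one. We use no smoothing, because constraints that are not tight must have no influence on the solution.

Let $\mathbf x=(\mathbf d,v)$ range over the affine space $\mathbf 1^\top\mathbf d=1$, which we identify with $\mathbb R^n$ by dropping $d_n$. Define the affine functions

$$\ell_j(\mathbf x)=v-\mathbf d^\top\mathbf u_j\quad(j\le m),\qquad\ell_{m+r}(\mathbf x)=d_r\quad(r\le n),$$

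and let $\mathbf a_j\ne\mathbf 0$ be their gradients. Set $\theta_j=0$ for $j>m$. Over $z=(\mathbf x,\mathbf B)$, with $\mathbf B$ a symmetric positive definite $n\times n$ matrix, the program $P_k$ is

$$\min\ \eta_kv-\ln\det\mathbf B\quad\text{subject to}\quad e^{-\theta_j}\|\mathbf B\mathbf a_j\|\le\ell_j(\mathbf x)\quad(j=1,\dots,m+n).$$

Thus $\phi_j=\ln(\ell_j(\mathbf x)/\|\mathbf B\mathbf a_j\|)$, read as $-\infty$ if $\ell_j(\mathbf x)\le0$. The last $n$ constraints do not involve $\mathbf U$ and are part of $Z$. In this section norms are Euclidean, and unrestricted sums over $j$, including $G$, run over all $m+n$ constraints.

For a small absolute constant $c_1\le1$, put

$$\sigma=\frac{c_1\delta}{\sqrt n},\qquad\eta_k=\frac n\epsilon\,e^{-(N-k)\sigma},$$

where $N$ is the least power of two for which $\eta_0\le\delta/16$. Then $N=O(\sqrt n\,L^3)$.

**Lemma 5** *This path is regular. The solution of $P_N$ and its multipliers give an $\epsilon$-solution.*

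**Proof** *Optimality conditions.* The vectors $\mathbf a_{m+r}$ span a hyperplane and satisfy $\|\mathbf B\mathbf a_{m+r}\|\le1$. Any one column constraint supplies a vector $\mathbf a_j$ outside this hyperplane with $\|\mathbf B\mathbf a_j\|\le e^2(v+1)$. So $\det\mathbf B$ grows at most linearly in $v$, the feasible sublevel sets are compact, and a solution exists.

Slater's condition holds, so there are multipliers $y_j\ge0$ with

$$\eta\nabla v=\sum_jy_j\mathbf a_j,\qquad\mathbf B^{-1}=\frac{\mathbf B\mathbf M+\mathbf M\mathbf B}2,\qquad\text{where }\ \mathbf M=\sum_jy_je^{-\theta_j}\frac{\mathbf a_j\mathbf a_j^\top}{\|\mathbf B\mathbf a_j\|}.$$

Since $\mathbf B$ is positive definite, the second equation forces $\mathbf M=\mathbf B^{-2}$. Write $\ell_j=\ell_j(\mathbf x)$, $\omega_j=y_j\ell_j$ and $\mathbf b_j=\mathbf B\mathbf a_j/\|\mathbf B\mathbf a_j\|$. Complementary slackness gives John's decomposition of the identity,

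$$\sum_j\omega_j\mathbf b_j\mathbf b_j^\top=\mathbf I,\qquad\sum_j\omega_j=n.\tag{5}$$

The first equation gives, for every $\tilde{\mathbf x}=(\tilde{\mathbf d},\tilde v)$,

$$\eta(\tilde v-v)=\sum_j\omega_j\frac{\ell_j(\tilde{\mathbf x})}{\ell_j}-n,\qquad\text{and}\qquad\sum_{j\le m}\frac{\omega_j}{\ell_j}=\eta.\tag{6}$$

The matrix $\mathbf B$ is unique by strict convexity. The constraints with $\omega_j>0$ are tight at every solution, and their gradients span $\mathbb R^n$ by (5). So $\mathbf x$ is unique as well. All of this also holds for any nonempty subset of the columns.

By (6), the numbers $w_j=\omega_j/(\eta\ell_j)$, $j\le m$, form a distribution. Substitute $\tilde{\mathbf d}=\mathbf e_r$ and $\tilde v=[\mathbf U\mathbf w]_r$ in (6). The terms with $j\le m$ sum to zero and the others are nonnegative. Hence $[\mathbf U\mathbf w]_r\ge v-n/\eta$. All edges are at most $v$, so $P_N$ yields an $\epsilon$-solution.

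*Comparing two solutions.* Take parameters $\eta$ and $\eta'=\kappa^2\eta$ with $\kappa\ge1$, and arbitrary column offsets in $[0,2]$. Define

$$\alpha_j=\kappa\frac{\ell'_j}{\ell_j},\qquad\rho_j=\kappa\frac{\|\mathbf B'\mathbf a_j\|}{\|\mathbf B\mathbf a_j\|},\qquad\Gamma=n\Big(\kappa+\frac1\kappa-2\Big).$$

Then $\phi'_j-\phi_j=\ln(\alpha_j/\rho_j)$. Apply (6) to each solution at the point of the other. Multiply the unprimed equation by $\kappa$ and the primed one by $1/\kappa$, and add. The left sides cancel, leaving

$$\sum_j\omega_j\alpha_j+\sum_j\frac{\omega'_j}{\alpha_j}=2n+\Gamma.\tag{7}$$

Let $\lambda_1,\dots,\lambda_n$ be the singular values of $\mathbf T=\kappa\mathbf B'\mathbf B^{-1}$. We have $\rho_j=\|\mathbf T\mathbf b_j\|$ and $1/\rho_j=\|\mathbf T^{-1}\mathbf b'_j\|$. Expand the unit vectors $\mathbf b_j$ and $\mathbf b'_j$ in singular vectors. Then Jensen's inequality and (5) give, for every concave $f$,

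$$\sum_j\omega_jf(\rho_j^2)\ge\sum_if(\lambda_i^2),\qquad\sum_j\omega'_jf(\rho_j^{-2})\ge\sum_if(\lambda_i^{-2}).\tag{8}$$

With $f=\ln$ this shows $\sum_j(\omega_j-\omega'_j)\ln\rho_j\ge0$. Let $\psi(\alpha)=\alpha-1-\ln\alpha\ge0$. Substituting $\alpha=1+\ln\alpha+\psi(\alpha)$ and $1/\alpha\ge1-\ln\alpha$ in (7) now gives

$$\sum_j\omega_j\psi(\alpha_j)+G\le\Gamma.\tag{9}$$

Next take $f$ to be the square root in (8), and use $\lambda+1/\lambda-2\ge\ln^2\lambda$. Then (7) gives

$$\sum_i\ln^2\lambda_i+\tilde G\le\Gamma,\qquad\text{where }\ \tilde G=\sum_j\omega_j(\alpha_j-\rho_j)+\sum_j\omega'_j\Big(\frac1{\alpha_j}-\frac1{\rho_j}\Big).\tag{10}$$

A constraint with the same offset in both programs contributes nonnegatively to $\tilde G$. Indeed, $\omega_j>0$ then implies $\alpha_j\ge\rho_j$, and $\omega'_j>0$ implies $\alpha_j\le\rho_j$.

Every $\rho_j$ lies between the extreme singular values, so (10) controls all the $\rho_j$. We also need to control all the $\alpha_j$, including those with $\omega_j=0$. We claim that for $\xi\le1$,

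$$\Gamma\le\xi\ \text{ and }\ \sum_j\omega_j\psi(\alpha_j)\le\xi\qquad\Longrightarrow\qquad D:=\max_j|\alpha_j-1|=O(\sqrt\xi).\tag{11}$$

To see this, let $\mathbf h=\kappa\mathbf B^{-1}(\mathbf x'-\mathbf x)$, so that $\alpha_j-\kappa=e^{-\phi_j}\mathbf b_j^\top\mathbf h$. We have $e^{-\phi_j}\le e^2$ for all $j$, and $e^{-\phi_j}\ge1$ when $\omega_j>0$. By (5),

$$\max_j|\alpha_j-\kappa|\le e^2\|\mathbf h\|\le e^2\Big(\sum_j\omega_j(\alpha_j-\kappa)^2\Big)^{1/2}.$$

Moreover $(\alpha-1)^2\le2\max\{1,\alpha\}\,\psi(\alpha)$, and $n(\kappa-1)^2=\kappa\Gamma\le3\xi$. The triangle inequality gives

$$D\le\sqrt{3\xi}+e^2\big(\sqrt{2(1+D)\xi}+\sqrt{3\xi}\big),$$

which implies (11).

*(R1).* Evaluate (5) on a unit vector orthogonal to all $\mathbf b_{m+r}$. This shows $\sum_{j\le m}\omega_j\ge1$. By (6), some tight column $i$ of $P_0$ then has $\|\mathbf B\mathbf a_i\|\ge\ell_i\ge1/\eta_0$. For every column $j$,

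$$|\ell_j-\ell_i|\le2,\qquad\|\mathbf B(\mathbf a_j-\mathbf a_i)\|\le2\sum_r\|\mathbf B\mathbf a_{m+r}\|\le2\sum_rd_r=2.$$

Hence $|\phi_j-\phi_i|\le8\eta_0$, that is, $|s_j(0)-(\theta_j-\theta_i)|\le8\eta_0$. Slacks are nonnegative, so $\theta_i$ exceeds the smallest column offset by at most $8\eta_0$. Since $16\eta_0\le\delta$, (R1) holds with $\pi=0$.

*(R2).* Consider case (A) with $(k'-k)\sigma\le1$. Then $\kappa=e^{(k'-k)\sigma/2}$, and

$$\Gamma\le n(k'-k)^2\sigma^2=c_1^2\delta^2(k'-k)^2.\tag{12}$$

Here $G,\tilde G\ge0$. For $k'=k+1$, inequalities (9) and (11) give $|\alpha_j-1|=O(c_1\delta)$, and (10) gives $|\ln\rho_j|\le c_1\delta$. If $c_1$ is small enough, every slack therefore changes by at most $2\delta$.

*(R3).* We first show that a column $j$ that is firm at $k'$ has $\omega'_j\ge c_2\delta$, for a small absolute constant $c_2$. Suppose not, and consider case (B), in which $\Gamma=0$. By (9), $\sum_i\omega_i\psi(\alpha_i)\le c_2\delta^2$. By (11), $|\alpha_j-1|=O(\sqrt{c_2}\,\delta)$, and in particular $\alpha_j\ge\frac12$. Since $\alpha_j=e^\delta\rho_j$,

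$$\tilde G\ge-\omega'_j\,\frac{e^\delta-1}{\alpha_j}\ge-4c_2\delta^2 .$$

So $|\ln\rho_j|\le2\sqrt{c_2}\,\delta$ by (10). Altogether $\delta=\ln(\alpha_j/\rho_j)=O(\sqrt{c_2}\,\delta)$, which is false for small $c_2$.

Let $X$ be the number of columns in (R3). If $(k'-k)\sigma\le1$, then case (A), (9) and (12) give

$$Xc_2\delta^2\le G\le\Gamma\le\delta^2(k'-k)^2.$$

Otherwise (5) gives $X\le n/(c_2\delta)\le\sigma^{-2}/c_2\le(k'-k)^2/c_2$. ■

Lemmas 3 and 5 give the bound $O(\sqrt{mn}\,L^4)$. This completes the proof of Theorem 1.

## 6. Linear programs

The usual reduction from linear programs to games loses a factor in accuracy that depends on the size of the solution. In the bound just proved, this loss enters only through a logarithm.

**Corollary 6** *Consider $\mathrm{OPT}=\max\{\mathbf c^\top\mathbf x:\mathbf A\mathbf x\le\mathbf b,\ \mathbf x\ge\mathbf 0\}$, with $n$ variables, $m$ constraints and coefficients in $[-1,1]$. Suppose some optimal solution has $\|\mathbf x\|_1\le R$, for a known $R\ge1$.*

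1. *Given $\mathbf c$, a quantum algorithm with $\tilde O(\sqrt{mn})$ queries to rows of $[\mathbf A\ \mathbf b]$ finds $\mathbf x\ge\mathbf 0$ with $\mathbf A\mathbf x\le\mathbf b+\epsilon\mathbf 1$ and $\mathbf c^\top\mathbf x\ge\mathrm{OPT}-\epsilon$.*
2. *If the dual also has an optimal solution of $1$-norm at most $R$, then $\mathrm{OPT}$ can be estimated within $\epsilon$ with $\tilde O\big(\sqrt{\max\{n,m\}}\,\min\{n,m\}^{3/2}\big)$ quantum entry queries.*

**Proof** Write $\mathbf x=R(d_1,\dots,d_n)$ with $\mathbf d\in\mathcal S^{n+1}$. For a guess $y\in[-R,R]$, the functions $[\mathbf A\mathbf x-\mathbf b]_j/(2R)$ and $(y-\mathbf c^\top\mathbf x)/(2R)$ are the edges of a game with entries in $[-1,1]$. Compute an $\epsilon/(4R)$-solution of this game. One further search can check the solution, so the failure probability can be reduced by repetition.

Accept $y$ if $\min_r[\mathbf U\mathbf w]_r\le0$. Every $y\le\mathrm{OPT}$ is accepted. An accepted $y$ comes with an $\mathbf x$ such that $\mathbf A\mathbf x\le\mathbf b+\frac\epsilon2\mathbf 1$ and $\mathbf c^\top\mathbf x\ge y-\frac\epsilon2$. Bisection down to an interval of length $\epsilon/2$ proves the first part.

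For the second part, we may assume $n\le m$ by passing to the dual. Apply the first part with accuracy $\epsilon/R$. Weak duality gives $\mathbf c^\top\mathbf x\le\mathrm{OPT}+\epsilon$. Reading $\mathbf c$ and simulating a row query each cost $O(n)$ entry queries. ■

For $n\le m$, the first part meets the $\Omega(\sqrt{mn})$ bound of Apers and Gribling (2023). The second part meets the $\Omega(\sqrt{\max\{n,m\}}\min\{n,m\}^{3/2})$ bound of van Apeldoorn et al. (2020), which holds for constant $\epsilon$ and polynomially bounded $R$. So when $R/\epsilon$ is polynomially bounded, the worst-case quantum query complexity of linear programming is determined up to logarithmic factors.

Two questions remain. Our upper bound grows with $\ln(1/\epsilon)$, and we expect that some growth is necessary. At exponentially small $\epsilon$, it seems possible to make each useful column recognizable only after the previous one has been found.

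**Conjecture 1** *For $m\ge n^3$, computing the exact value of an $n\times m$ game with rational entries requires $\Omega(n\sqrt m)$ quantum column queries.*

We have also solved the restricted programs exactly and treated the table of offsets as free. We expect that approximate solutions and hashed offsets suffice.

**Conjecture 2** *With quantum random access memory, an $\epsilon$-solution can be found in time $\tilde O(\sqrt m\,n^{3/2}+\mathrm{poly}(n))$.*
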